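# Two Limits per Dimension: Learning Conservation Laws and Koopman Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conservation law of a dynamical system is a non-constant Koopman eigenfunction with eigenvalue one. We determine how many successive limits are needed to decide from trajectory data whether one exists. Consider smooth volume-preserving diffeomorphisms of the torus or sphere of dimension $d\ge2$, with a known Lipschitz bound. The answer is exactly $2$ for Hölder observables, exactly $2d$ for smooth observables, and infinite for continuous observables. Detecting $\ell<d$ independent smooth conservation laws takes exactly $2(d-\ell+1)$ limits. The lower bounds hold for randomized algorithms, and also for detecting a non-constant eigenfunction with any eigenvalue. This answers a question of Colbrook, Mezić and Stepanenko on the role of the function space. It also gives the exact Borel complexity of having a smooth first integral. The upper bound comes from a new criterion, valid on every closed manifold, that reduces the existence of a smooth first integral to a game with $d-1$ rounds.

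**Keywords** – Koopman operators, conservation laws, SCI hierarchy, Borel complexity, approximation by conjugation

Conserved quantities are among the first things one wants to know about a dynamical system. They split the state space into invariant pieces and reduce the number of variables. Many methods try to extract them from data, from symbolic regression [1] to neural networks that count the independent ones [2, 3]. In operator terms, a conservation law is an eigenfunction of the Koopman operator. Finding one is the first case of the search for coordinates in which nonlinear dynamics become linear.

Colbrook, Mezić and Stepanenko [4] began classifying Koopman problems by their *Solvability Complexity Index* (SCI) [5, 6], the least number of successive limits that solves them. Working in $L^2$, they computed approximate point spectra in three limits, and showed that detecting non-trivial eigenvalues of smooth area-preserving torus maps takes exactly two. The first open problem on their list asks whether another space of observables can change the difficulty of a problem, or make it unsolvable. The choice matters. An $L^2$ conservation law may be only the indicator of an invariant set, whereas the integrals of mechanics are smooth and useful coordinates are at least continuous.

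> **Question:** *How many limits does it take to learn whether a system has a conservation law, or an eigenfunction, of prescribed regularity?*

Sharp SCI classifications in spectral theory have typically given a small fixed number of limits [6, 7, 8]. Problems of arbitrary height are known for infinite binary arrays, where the SCI agrees with the Baire hierarchy [7]. The closest earlier result is due to Sorg [9]. For each $m$, he builds a family of Cantor homeomorphisms whose eigenvalues encode such an array. This gives a Koopman decision problem of height $m$, and the disjoint union of these problems has infinite height. There the alternating quantifiers are written into the question. Here the question is a fixed classical one about smooth systems, and the quantifiers are produced by the dimension.

In smooth dynamics, it has long been known that the existence of integrals depends on their regularity [10]. Non-Borel results are known for isomorphism and conjugacy of *pairs* of diffeomorphisms [11, 12]. We know of no earlier determination of the complexity of having a smooth or a continuous first integral.

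**Example 1.1.** To look for a Lipschitz conservation law of a map $F$, fix a bound $M$ on the Lipschitz norm. Minimize the residual $g\circ F-g$ over normalized observables $g$ within this bound. One limit increases the data and a second increases $M$. For a smooth conservation law, the same approach needs a bound on every derivative. There are uncountably many sequences of bounds, so it is not clear that any number of limits suffices. ■

## Summary of Main Results

Let $\mathcal X$ be the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or the round sphere $S^d$, with $d\ge2$. The unknown system belongs to

$$\Omega=\{F:\mathcal X\to\mathcal X\ \text{ a volume-preserving } C^\infty \text{ diffeomorphism},\ \mathrm{Lip}(F),\mathrm{Lip}(F^{-1})\le2\}.$$

For $\mathcal X=\mathbb T^2$ this is the class in [4, Theorem 2.5]. The Koopman operator is $\mathcal K_Fg=g\circ F$. A *conservation law* is a non-constant real function with $\mathcal K_Fg=g$. Smooth conservation laws are *independent* if their differentials are linearly independent at some point. We show:

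- **Theorem 2.1:** Detecting a conservation law takes $2$, $2d$ or infinitely many limits, according as it is required to be Hölder, smooth or continuous.
- **Theorem 2.2:** Detecting $\ell$ independent smooth conservation laws takes exactly $2(d-\ell+1)$ limits.
- **Theorem 2.3:** For any smooth map of a closed manifold, the infinitely many derivative bounds in Example 1.1 can be replaced by finitely many, chosen adaptively.

## 2 Fundamental Barriers

We use the data model of [4]. An algorithm may request $F(x)$ at finitely many adaptively chosen points, to any accuracy. A *tower* of height $h$ solves a problem $\Xi$ if

$$\Xi(F)=\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_h,\dots,n_1}(F),$$

where each $\Gamma_{n_h,\dots,n_1}$ is such an algorithm. Appendix A gives the precise definitions.

### Can we learn conservation laws?

For a function space $\mathcal F$, let $\Xi_{\mathcal F}(F)=1$ if $F$ has a conservation law in $\mathcal F$, and $\Xi_{\mathcal F}(F)=0$ otherwise.

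**Theorem 2.1.** *On the class $\Omega$, for every Hölder exponent $0<\beta\le1$,*

$$\mathrm{SCI}(\Xi_{C^{0,\beta}})=2,\qquad \mathrm{SCI}(\Xi_{C^\infty})=2d,\qquad \mathrm{SCI}(\Xi_{C^0})=\infty .$$

*In each case, every randomized tower of smaller height has an input on which it succeeds with probability at most $1/2$.*

*The same lower bounds hold for deciding whether $\mathcal K_F$ has a non-constant eigenfunction in $\mathcal F$, with any eigenvalue. On $S^d$ they are attained for that problem too.*

**The function space decides solvability:** The systems and the data are identical in the three cases. The difficulty is not monotone in the regularity, since the easiest of the three spaces lies between the other two.

**Extra information does not help:** The lower bounds allow arbitrary random seeds and samples of all derivatives of $F$.

**Continuous observables:** The systems with a continuous conservation law do not even form a Borel subset of $\Omega$ in the $C^\infty$ topology.

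### Each dimension costs two limits

The number of limits is governed by the dimension $d-\ell$ of the common level sets being sought.

**Theorem 2.2.** *Let $1\le\ell<d$ and $h=2(d-\ell+1)$. Deciding whether $F\in\Omega$ has $\ell$ independent smooth conservation laws has $\mathrm{SCI}=h$, and the final limit can be made non-decreasing. No randomized tower of smaller height succeeds with probability greater than $1/2$ on every input.*

*In the $C^\infty$ topology, the set of such $F$ belongs to the Borel class $\mathbf\Sigma^0_h$ but not to $\mathbf\Pi^0_h$.*

### A finite game for smooth integrals

Let $\mathcal B_{k,M}$ be the closure in $C^k$ of $\{g:\|g\|_{C^{k+1}}\le M\}$, with the target space of $g$ clear from context. This set is compact in $C^k$. For $g=(g_1,\dots,g_\ell)$, put $J(g)=\max_x|dg_1\wedge\dots\wedge dg_\ell|$.

**Theorem 2.3.** *Let $F$ be a $C^\infty$ map of a closed Riemannian $d$-manifold to itself, let $1\le\ell\le d$, and put $r=d-\ell$. Then $F$ has $\ell$ independent smooth conservation laws if and only if*

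$$\exists M_0\ \forall k_1\,\exists M_1\cdots\forall k_r\,\exists M_r\quad \exists g\in\mathcal B_{1,M_0}\cap\bigcap_{i=1}^r\mathcal B_{k_i,M_i}:\quad J(g)\ge1,\ \ g\circ F=g, \tag{1}$$

*where the $k_i$ and $M_i$ range over positive integers.*

In each round a challenger names an order of differentiability, and a defender names a bound. After $r$ rounds the defender must show an invariant function obeying these finitely many bounds. That function may depend on the whole play and need not be smooth. Nevertheless, a winning defense implies that a smooth one exists. Theorem 2.2 shows that no round can be removed.

## 3 Discussion

These are worst-case statements about exact conservation laws. They do not obstruct the computation of approximately conserved quantities. They do show the value of a quantitative hypothesis class: by the proof of Theorem B.1, two limits suffice whenever the admissible non-constant observables form a countable union of compact subsets of $C(\mathcal X)$.

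Several questions remain:

- What is the SCI for $C^k$ conservation laws when $1\le k<\infty$?
- On $\mathbb T^d$, is $2d$ also an upper bound for smooth eigenfunctions with arbitrary eigenvalue? We prove only the lower bound.
- Does the growth with $d$ persist for symplectic or real-analytic systems?

## 4 Methods

For *upper bounds*, we repeatedly pass to those invariant functions that can be approximated by smoother ones. Sard's theorem shows that each pass either lowers the maximal rank or produces a smooth integral. The iterated closures are modeled on Solecki's approximations of Polishable subgroups [13, 14]. The use of Sard's theorem for first integrals goes back to Peixoto (see [15]).

For *lower bounds*, we use the conjugation method of Anosov and Katok [16] and keep track of a flag of invariant foliations. Small oscillations of the $j$-dimensional leaves force every smooth function that is constant on them to be constant on the $(j+1)$-dimensional leaves. One adversary adds such singularities at every level. Another stops adding them at the top level. An exchange lemma shows that each level hides the difference from two more quantifiers. This way of comparing constructions comes from Steel's retagging method [17] and from back-and-forth relations [18].

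For continuous observables, a devil's staircase converts an uncountable set of invariant hypersurfaces into a conservation law.

# Appendix of Supplementary Material

Theorem B.1 gives the criterion and the upper bounds. Theorem B.3 gives the lower bounds for smooth observables, and Theorem B.7 those for continuous and Hölder observables.

## A Background

### A.1 Towers of algorithms

An *input* is a map $F$ together with approximations of each $F(x)$ to each accuracy $2^{-n}$. For lower bounds we also include approximations of all derivatives. A *general algorithm* reads finitely many of these data and returns $0$ or $1$. It behaves identically on any other input that agrees on the data read. A tower must converge to $\Xi(F)$ on every input. The SCI is the least height of such a tower, or $\infty$ if there is none.

In a *randomized tower*, all algorithms share a seed drawn from an arbitrary probability space. For each seed they act as general algorithms, but may fail to halt. For each input, their outputs are measurable in the seed, and almost surely they all halt and all limits except possibly the last exist. Success means that the last limit exists and is correct. At height one this includes [4, Definition A.12].

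### A.2 From towers to Borel sets

Give $\Omega$ the $C^\infty$ topology, which is Polish. The class $\mathbf\Sigma^0_1$ consists of the open sets, $\mathbf\Pi^0_n$ of complements of $\mathbf\Sigma^0_n$ sets, and $\mathbf\Sigma^0_{n+1}$ of countable unions of $\mathbf\Pi^0_n$ sets. The next lemma adapts the link with Baire classes in [7], using the standard category quantifier argument [19, §22].

**Lemma A.1.** *Suppose a randomized tower of height $h\ge1$ decides $Y\subset\Omega$ with probability greater than $1/2$ on every input. Then $Y$ and $\Omega\setminus Y$ are $\mathbf\Sigma^0_{h+1}$.*

*Proof.* Use the metric $\operatorname{dist}(F,G)=\sum_k2^{-k}\min(1,\|F-G\|_{C^k})$, with $\mathcal X$ isometrically embedded in Euclidean space. Let $D\subset\Omega$ be countable and dense, and give $D$ the discrete topology. The space

$$\mathcal D=\{(F,(G_m))\in\Omega\times D^{\mathbb N}:\operatorname{dist}(F,G_m)<2^{-m}\ \text{for all } m\}$$

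is Polish. The projection $\pi:\mathcal D\to\Omega$ is continuous, open and onto. A point of $\mathcal D$ defines an input: answer each request using $G_m$, where $m$ is large and depends only on the order and accuracy requested.

For a fixed seed, an algorithm returns a given value on an open subset of $\mathcal D$. By Fatou's lemma, the probability that finitely many algorithms return given values is lower semicontinuous. These probabilities sum to one, so they are continuous. By bounded convergence, the finite joint distributions of the penultimate limits $\Gamma_n$ are of Baire class $h-1$. Hence

$$\Big\{\mathbb P(\lim_n\Gamma_n=0)>\tfrac12\Big\}=\bigcup_{n}\ \bigcup_{t\in\mathbb Q,\,t>1/2}\ \bigcap_{n'\ge n}\big\{\mathbb P(\Gamma_n=\dots=\Gamma_{n'}=0)\ge t\big\}$$

is $\mathbf\Sigma^0_{h+1}$. This set equals $\pi^{-1}(\Omega\setminus Y)$.

For $A\subset\mathcal D$ and open $V$, let $A^V$ be the set of $F$ for which $A\cap V$ is non-meager in the fiber $\pi^{-1}(F)$. If $A$ is open, then $A^V=\pi(A\cap V)$. If $A=\bigcup_m(\mathcal D\setminus A_m)$ with $A_m$ Borel, the Baire property gives

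$$A^V=\bigcup_m\bigcup_{W\subset V}\big(\pi(W)\setminus A_m^W\big),$$

where $W$ runs over a countable base. By induction, $A^V$ is $\mathbf\Sigma^0_n$ whenever $A$ is. Taking $A=\pi^{-1}(\Omega\setminus Y)$ and $V=\mathcal D$ proves the claim for $\Omega\setminus Y$. The claim for $Y$ is symmetric. □

### A.3 Coordinates

The space $\mathcal X$ has a dense open subset

$$N\cong\mathbb T^{d-1}\times(0,1)$$

with coordinates $y_1,\dots,y_d$ in which volume is a multiple of Lebesgue measure, and in which $R_t(y)=y+te_1$ extends to an isometric circle action on $\mathcal X$.

For the torus, remove $\{y_d=0\}$. For $S^d\subset\mathbb C\times\mathbb R^{d-1}$, rotate the complex coordinate. The set where that coordinate is nonzero is the product of $\mathbb T$ with an open $(d-1)$-ball. Repeated use of polar coordinates gives a dense open copy of $\mathbb T^{d-2}\times(0,1)$ in this ball. Its volume form can be normalized, since two volume forms of equal finite mass on a connected oriented manifold are related by a diffeomorphism [20].

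## B Statement of Theorems and Results

### B.1 A general criterion providing upper bounds

**Theorem B.1.** *Theorem 2.3 holds. For smooth maps with a common Lipschitz bound, the existence of $\ell$ independent smooth conservation laws is a $\mathbf\Sigma^0_{2r+2}$ property, where $r=d-\ell$. It is decided by a tower of height $2r+2$ with non-decreasing final limit. The existence of a $C^{0,\beta}$ conservation law is decided by a tower of height two.*

In this subsection $\mathcal X$ is any closed $d$-manifold. For $k\ge1$, define linear spaces of real invariant functions by

$$E_0^k=\{u\in C^k:u\circ F=u\},\qquad E_{n+1}^k=\bigcap_{m\ge k}\overline{E_n^m}^{\,C^k}.$$

By induction, $E_n^k$ is closed in $C^k$ and decreases with both $k$ and $n$. Put

$$\rho_n=\max_{x}\dim\{du(x):u\in E_n^1\},$$

so that $d\ge\rho_0\ge\rho_1\ge\cdots$.

**Lemma B.2.** *(a) If $\rho_{n+1}=\rho_n=\rho\ge1$, then $F$ has $\rho$ independent smooth conservation laws. (b) If $\rho_0=d$, then it has $d$ of them.*

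*Proof.* (a) Choose a map to $\mathbb R^\rho$, with components in $E^1_{n+1}$, that has rank $\rho$ on a closed ball $V$. Approximating it in $C^1$ gives, for every $m$, a map $f_m$ with components in $E_n^m$ and rank $\rho$ on $V$. Put $f=f_{d+1}$.

By Sard's theorem, the open set $f(\operatorname{int}V)$ contains a regular value $f(x_0)$ of $f$, with $x_0\in\operatorname{int}V$. Let $B$ be a small open ball about this value. By Ehresmann's theorem, $f^{-1}(B)$ has finitely many components $T_1\ni x_0,T_2,\dots$, each a trivial bundle over $B$ with compact connected fibers.

Let $u\in E_n^1$. Since $\rho_n=\rho$, on $f^{-1}(B)$ the differential $du$ lies in the span of the components of $df$. Hence $u=u_i\circ f$ on $T_i$, for some function $u_i$ on $B$. The map $F$ sends each $T_i$ into some $T_j$, and invariance then gives $u_i=u_j$. Let $T$ be the union of those $T_i$ for which $u_i=u_1$ for every $u\in E^1_n$. Then $F^{-1}(T)=T$.

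Choose a smooth embedding $\gamma$ of an open $\rho$-disk $D$ into $V\cap T_1$ such that $f\circ\gamma$ is a diffeomorphism onto an open set $B'$. On $T'=T\cap f^{-1}(B')$, define

$$P=(f\circ\gamma)^{-1}\circ f:T'\to D.$$

This map is proper, with $P\circ\gamma=\mathrm{id}$. Also $F^{-1}(T')=T'$ and $P\circ F=P$. Every $u\in E_n^1$ satisfies $u=u\circ\gamma\circ P$ on $T'$. In particular,

$$f_m=(f_m\circ\gamma)\circ P .$$

Since $f_m$ has rank $\rho$ on $\gamma(D)$, this identity shows that $f_m\circ\gamma$ is a local $C^m$ diffeomorphism. Inverting it locally shows that $P$ is $C^m$. As $m$ is arbitrary, $P$ is smooth. Take $\chi\in C_c^\infty(D,\mathbb R^\rho)$ of rank $\rho$ somewhere. The components of $\chi\circ P$, extended by zero, are the required conservation laws.

(b) Take an invariant $C^1$ map $f:\mathcal X\to\mathbb R^d$ of rank $d$ somewhere. Sard's theorem holds for $C^1$ maps in equal dimensions. So there is a ball $B$ whose preimage is a nonempty finite union of disjoint open sets $T_i$, each mapped diffeomorphically onto $B$.

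Each restriction $F:T_i\to T_j$ equals $(f|_{T_j})^{-1}\circ f$. It is thus a $C^1$ diffeomorphism, and hence a $C^\infty$ diffeomorphism. Let $T$ be the union of the $T_i$ joined to $T_1$ by a chain of these maps and their inverses. Then $F^{-1}(T)=T$, and $P=(f|_{T_1})^{-1}\circ f:T\to T_1$ is smooth, proper and invariant. Conclude as in (a). □

*Proof of Theorem B.1.* **Step 1: The criterion.** If $\ell$ independent smooth conservation laws exist, scale them so that $J(g)\ge1$. This single $g$ witnesses (1).

For the converse, call a set $\mathcal C$ of $\mathbb R^\ell$-valued functions *$0$-good* if it contains an invariant function. Call it *$(n+1)$-good* if for every $m$ some $\mathcal C\cap\mathcal B_{m,M}$ is $n$-good. We claim that an $n$-good set that is compact in $C^k$ contains a function with components in $E_n^k$.

This is clear for $n=0$. Let $\mathcal C$ be $(n+1)$-good and compact in $C^k$. For $m\ge k$, the sets $\mathcal C\cap\mathcal B_{m,M}$ are compact in $C^m$. By induction there are $g^{(m)}\in\mathcal C$ with components in $E_n^m$. Any $C^k$ cluster point of this sequence lies in $\mathcal C$ and has components in $E_{n+1}^k$. This proves the claim.

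Condition (1) says that some $\mathcal B_{1,M_0}\cap\{J\ge1\}$ is $r$-good. By the claim,

$$d\ge\rho_0\ge\dots\ge\rho_r\ge\ell=d-r .$$

Either $\rho_0=d$, or two consecutive $\rho_n$ are equal. Lemma B.2 gives at least $\ell$ independent smooth conservation laws.

**Step 2: The towers.** Fix $M_0,k_1,\dots,M_r$. Let $\mathcal C$ be the compact set of functions satisfying the bounds and normalization in (1), and put

$$\operatorname{res}(F)=\min_{g\in\mathcal C}\|g\circ F-g\|_\infty,$$

with value $1$ if $\mathcal C$ is empty. This is continuous in $F$, so (1) defines a $\mathbf\Sigma^0_{2r+2}$ set.

Using finite nets of $\mathcal C$ and $\mathcal X$ and the Lipschitz bound, a general algorithm approximates $\operatorname{res}(F)$ to within $1/m$. Let $\Theta(M_0,k_1,\dots,M_r,m)$ be $1$ if this approximation is at most $1/m$, and $0$ otherwise. Then $\operatorname{res}(F)=0$ exactly when $\Theta=1$ for all $m$. Define

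$$\Gamma_{n_{2r+2},\dots,n_1}=\max_{M_0\le n_{2r+2}}\ \min_{k_1\le n_{2r+1}}\ \max_{M_1\le n_{2r}}\cdots\max_{M_r\le n_2}\ \min_{m\le n_1}\Theta .$$

Each successive limit removes the bound on one quantifier. The tower therefore decides (1), and its last limit is non-decreasing.

For Hölder observables, use the compact sets $\{g:\|g\|_{C^{0,\beta}}\le M_0,\ \max g-\min g\ge1\}$ and only the indices $M_0$ and $m$. □

### B.2 Smooth observables

We return to $\mathcal X=\mathbb T^d$ or $S^d$. Fix $1\le\ell<d$ and $r=d-\ell$. Let $\mathsf Y$ be the set of $F\in\Omega$ with $\ell$ independent smooth conservation laws. Let $\mathsf N$ be the set of $F\in\Omega$ for which, at every point, the differentials of the real and imaginary parts of all smooth eigenfunctions span a space of dimension less than $\ell$. These sets are disjoint. For $\ell=1$, maps in $\mathsf N$ have no non-constant smooth eigenfunction.

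**Theorem B.3.** *Every $\mathbf\Sigma^0_{2r+2}$ subset of $\Omega$ that contains $\mathsf N$ meets $\mathsf Y$.*

We first describe the finite stages of the construction and prove three lemmas about them.

**Models.** Let $\mathcal G$ be the group of volume-preserving $C^\infty$ diffeomorphisms with compact support in $N$. Let $\overline{\mathcal G}$ be its closure in the Polish group $\mathrm{Diff}^1(\mathcal X)$. Elements of $\overline{\mathcal G}$ preserve $N$. Write $\|\varphi\|_k$ for the $C^k$ distance from $\varphi$ to the identity.

A *model* is a pair $a=(\alpha,H)\in\mathbb Q\times\mathcal G$. It determines a circle action and a map,

$$R^a_t=H^{-1}R_tH,\qquad F_a=R^a_\alpha .$$

For $1\le j\le d$, it also determines the partition $\mathcal L_j(a)$ of $N$ into level sets of the coordinates $(H_{j+1},\dots,H_d)$. We call these sets *leaves*. They are $j$-tori for $j<d$, and $\mathcal L_d(a)$ has the single leaf $N$.

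Write $a\sim_0b$ if $F_a=F_b$. For $j\ge1$, write $a\sim_jb$ if the two models have the same $\alpha$, the same circle action and the same $\mathcal L_1,\dots,\mathcal L_j$. For $\varphi\in\mathcal G$, put $a\varphi=(\alpha,H\circ\varphi)$. Then

$$a\sim_jb\quad\Longrightarrow\quad a\varphi\sim_jb\varphi. \tag{2}$$

A *$j$-move for $a$* is a $\varphi\in\mathcal G$ that satisfies $a\varphi\sim_{j-1}a$ and maps each leaf of $\mathcal L_{j+1}(a)$ to itself. It changes neither $F_a$ nor $H_{j+2},\dots,H_d$.

**Marks.** A *mark* $s$ consists of a level $j\in\{1,\dots,r\}$, a base point $z\in N$, an order $k_s\ge1$, and the germ at $z$ of a partition of $N$. A model $a$ *respects* $s$ if $\mathcal L_{j+1}(a)$ has this germ at $z$. The tangent space $\tau_s$ at $z$ to the leaf of $\mathcal L_{j+1}(a)$ is then determined by $s$.

**Conditions.** A *condition* $p=(U,S,k,Z)$ consists of a finite set $S$ of marks, a nonempty set $U$ of models respecting them, an integer $k\ge1$, and a finite set $Z\subset N$ containing their base points. We require that each $a=(\alpha,H)\in U$ have an $\varepsilon>0$ with the following properties. Here $\varphi$ ranges over elements of $\mathcal G$ that equal the identity near $Z$.

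- **(C1)** $(\alpha',H)\in U$ for all rational $\alpha'$ with $|\alpha'-\alpha|<\varepsilon$.
- **(C2)** $a\varphi\in U$ whenever $\|\varphi\|_k<\varepsilon$.
- **(C3)** If $s\in S$ has level $j$ and base point $z$, then $a\varphi\in U$ for every $j$-move $\varphi$ for $a$ that has $\|\varphi\|_{k_s}<\varepsilon$ and is supported within $\varepsilon$ of the $\mathcal L_j(a)$-leaf through $z$.

Thus a mark permits certain moves that are small only up to order $k_s$, however large $k$ later becomes.

Let $S_j(p)$ be the set of marks of $p$ of level $j$. We say that $q$ *extends $p$ at level $j$* if $S_j(q)\supset S_j(p)$ and every additional mark of that level has order at least $k(p)$. Write $q\le p$ if $q$ extends $p$ at all levels and

$$U(q)\subset U(p),\qquad k(q)\ge k(p),\qquad Z(q)\supset Z(p).$$

This relation is transitive.

**Lemma B.4.** *Let $p$ be a condition and $a=(\alpha,H)\in U(p)$.*

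*(a) Given neighborhoods of $\alpha$, of $H$ in $C^1$, and of $F_a$ in $C^\infty$, there is $q\le p$ with the same marks, all of whose models have their three corresponding data in these neighborhoods.*

*(b) Given $j\le r$ and $z\in N$, some $q\le p$ has a mark of level $j$ at $z$.*

*Proof.* (a) We may take the neighborhoods to be open, the last one in the $C^m$ topology for some $m$. Restrict $U(p)$ accordingly and replace $k$ by $\max(k,m)$. Small changes of type (C1) or (C2) stay in the neighborhoods. A change of type (C3) fixes $\alpha$ and $F_a$, and is small in $C^1$. So the result is a condition.

(b) Add the mark of order $k(p)$ that carries the germ of $\mathcal L_{j+1}(a)$ at $z$. Add $z$ to $Z$, and keep only the models respecting this mark. All permitted changes preserve its germ, and (C3) for the new mark follows from (C2). □

The next lemma uses a mark to create a singularity. Let $s$ have level $j$, base point $z$ and order $k$, and let $M\in\mathbb N$. Call $g:\mathcal X\to\mathbb C$ *$(j,M)$-adapted* to $H\in\overline{\mathcal G}$ if

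$$g\circ H^{-1}(y+t)=e^{2\pi int_1}\,g\circ H^{-1}(y)\qquad\big(y\in N,\ t\in\operatorname{span}(e_1,\dots,e_j)\big)$$

for some integer $n$ with $|n|\le M$, where we require $n=0$ if $j\ge2$. Define

$$W_{s,M}=\Big\{H\in\overline{\mathcal G}:\ \big\|dg(z)|_{\tau_s}\big\|<\tfrac1M\ \text{ for all } g\in\mathcal B_{k+2,M} \text{ that are } (j,M)\text{-adapted to } H\Big\}.$$

This set is open, because $\mathcal B_{k+2,M}$ is compact and $n$ has finitely many values.

**Lemma B.5.** *If $s\in S(p)$, then some model of $p$ has its conjugacy $H$ in $W_{s,M}$.*

*Proof.* Fix $a=(\alpha,H)\in U(p)$. Put $y^0=H(z)$, and write $\hat y=(y_j,\dots,y_d)$. Choose a smooth divergence-free vector field $v(\hat y)$ with compact support in $(1,2)^{d-j+1}$ and values in $\operatorname{span}(e_j,e_{j+1})$, equal to $e_j$ near one point and to $e_{j+1}$ near another. A stream function in the first two variables provides such a field.

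For small $\delta>0$, let $\Phi$ be the time-$\delta^{k+1}$ map of $v((\hat y-\hat y^0)/\delta)$ on $N$. If $j=1$, first sum this field over its finitely many translates under $R_\alpha$, whose supports are disjoint for small $\delta$. Rescaling gives $\|\Phi\|_k=O(\delta)$.

The map $\Phi$ commutes with $R_\alpha$ and with translations in $y_1,\dots,y_{j-1}$, and it preserves $y_{j+2},\dots,y_d$. Hence $\varphi=H^{-1}\Phi^{-1}H$ is a $j$-move for $a$. Its support lies within $O(\delta)$ of the $\mathcal L_j(a)$-leaf through $z$. On the support of $\Phi$ we have $\delta<y_{j+1}-y_{j+1}^0<2\delta$, so $\varphi$ is the identity near $Z$ for small $\delta$. By (C3), $a\varphi=(\alpha,\Phi^{-1}H)$ lies in $U(p)$.

Let $g\in\mathcal B_{k+2,M}$ be $(j,M)$-adapted to $\Phi^{-1}H$, and put $u=g\circ H^{-1}$. The constants below are independent of $g$ and $\delta$. On each line in direction $e_j$, the function $u\circ\Phi$ has the form $ce^{2\pi int}$ with $|c|,|n|\le M$. Thus $u\circ\Phi-u$ has a uniformly bounded derivative of order $k+2$ along the lines that meet the support of $\Phi$. On such a line it vanishes outside separated intervals of length $\delta$. Taylor's theorem gives

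$$\|u\circ\Phi-u\|_\infty\le C\delta^{k+2}.$$

For $i=j$ and for $i=j+1$, there is a point $y$ within $O(\delta)$ of $y^0$ with $\Phi(y)=y+\delta^{k+1}e_i$. Dividing by $\delta^{k+1}$ and using the $C^2$ bound on $u$ gives $|\partial_iu(y^0)|\le C'\delta$. For $i<j$ we have $\partial_iu(y^0)=0$, because $u=u\circ\Phi$ near $y^0$.

Since $\tau_s=(dH_z)^{-1}\operatorname{span}(e_1,\dots,e_{j+1})$, it follows that $\Phi^{-1}H\in W_{s,M}$ for small $\delta$. □

We now compare conditions that agree only at low levels. For $1\le n\le2r$, write $q\sqsubseteq_np$ if

- $k(q)\ge k(p)$ and $Z(q)\supset Z(p)$;
- every model of $q$ is $\sim_{\lceil n/2\rceil}$-equivalent to a model of $p$;
- $q$ extends $p$ at all levels up to $\lfloor n/2\rfloor$.

Note that $q'\le q\sqsubseteq_np$ implies $q'\sqsubseteq_np$. Each level enters this sequence of relations twice, first through its leaves and then through its marks. This is the source of the two limits per dimension.

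**Lemma B.6 (Exchange).** *If $1\le n<2r$ and $q\sqsubseteq_{n+1}p$, then there is $p'\le p$ with $p'\sqsubseteq_nq$ and $S_r(p')=S_r(p)$.*

*Proof.* Put $i=\lfloor n/2\rfloor$ and $j=\lceil n/2\rceil$. Then $i<r$, $j\ge1$ and $i\le j\le i+1$. The hypothesis says that each model of $q$ is $\sim_{i+1}$-equivalent to a model of $p$, and that $q$ extends $p$ at levels up to $j$.

Let $S'$ consist of the marks of $q$ of level at most $i$ and the marks of $p$ of level greater than $i$. Define

$$U'=\{a\in U(p):a\text{ respects }S',\ a\sim_jb\text{ for some }b\in U(q)\},$$

and put $p'=(U',S',k(q),Z(q))$. The asserted relations hold by construction. It remains to prove that $p'$ is a condition.

Take $b\in U(q)$ and $a\in U(p)$ with $a\sim_{i+1}b$. Marks of level at most $i$ constrain only $\mathcal L_2,\dots,\mathcal L_{i+1}$, so $a$ respects $S'$. Thus $U'$ is nonempty.

Now fix any $a\in U'$, with a partner $b\in U(q)$ satisfying $a\sim_jb$. Consider a sufficiently small change of $a$ of type (C1), (C2) or (C3) for $p'$. It preserves the germs of $S'$. It also stays in $U(p)$, because $k(q)\ge k(p)$, $Z(q)\supset Z(p)$, and each mark of $S'$ either belongs to $p$ or has order at least $k(p)$. We must find a partner for the changed model.

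For (C1) and (C2), apply the same change to $b$, using (2) in the second case.

For (C3), let $\varphi$ be a move for a mark $s\in S'$ of level $m$ and base point $z$. If $m>j$, then $a\varphi\sim_ja\sim_jb$, so $b$ is still a partner.

If $m\le j$, then $s$ is a mark of $q$, so both $a$ and $b$ respect it. The partitions $\mathcal L_{m+1}(a)$ and $\mathcal L_{m+1}(b)$ therefore agree on a neighborhood of $z$. Both are coarser than $\mathcal L_m(a)=\mathcal L_m(b)$. Hence they agree on the $\mathcal L_m$-saturation of that neighborhood, which is an open set containing the compact leaf through $z$. For small $\varepsilon$ this set contains the support of $\varphi$. So $\varphi$ preserves each leaf of $\mathcal L_{m+1}(b)$. By (2), also $b\varphi\sim_{m-1}b$. Thus $\varphi$ is an $m$-move for $b$, and (C3) for $q$ gives $b\varphi\in U(q)$. By (2), $b\varphi$ is a partner of $a\varphi$. □

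*Proof of Theorem B.3.* **Step 1: Two adversaries.** Start with the condition that contains all models and has no marks. Applying Lemma B.4(a) at $(0,\mathrm{id})$ gives a condition $p_0$ all of whose maps $F_a$ lie in $\Omega$. We use the partially ordered sets

$$\mathcal P_0=\{q:q\le p_0\},\qquad \mathcal P(p)=\{q\le p:S_r(q)=S_r(p)\}\quad(p\in\mathcal P_0).$$

Let $\mathcal P$ be any one of them. A subset of $\mathcal P$ is *dense* if it has an element below each element of $\mathcal P$. Given countably many dense sets, any condition starts a decreasing sequence that meets each of them infinitely often. A property holds *generically* if it holds for all such sequences, for some countable family of dense sets. Countably many generic properties hold simultaneously.

Fix complete metrics on $\mathbb R$, $\overline{\mathcal G}$ and $\Omega$. By Lemma B.4(a), generically the sets of values of $\alpha$, $H$ and $F_a$ have diameters tending to zero along the sequence. They determine limits satisfying

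$$F=H^{-1}R_\alpha H\in\Omega,\qquad H\in\overline{\mathcal G}.$$

By (C1) and Lemma B.4(a), any condition can be strengthened to keep $\alpha$ a positive distance from a given rational. So generically the limit $\alpha$ is irrational.

**Step 2: In $\mathcal P_0$, generically $F\in\mathsf N$.** By Lemma B.4(b), generically the base points of the marks of each level are dense in $N$. By Lemmas B.5 and B.4(a), for each $M$ there is a dense set of conditions whose conjugacies have closure inside $W_{s,M}$ for all of their marks $s$. So generically $H\in W_{s,M}$ for every $M$ and every mark $s$ that occurs. By $C^1$ convergence, $\tau_s=(dH_z)^{-1}\operatorname{span}(e_1,\dots,e_{j+1})$ for each such mark of level $j$ and base point $z$.

Let $g$ be a smooth eigenfunction of $\mathcal K_F$. Then $u=g\circ H^{-1}$ is a $C^1$ eigenfunction for $R_\alpha$. Since $\alpha$ is irrational, $u$ has only one Fourier mode in $y_1$. So $g$ is $(1,M)$-adapted to $H$ for all large $M$.

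Suppose that $j\le r$ and that $g$ is $(j,M)$-adapted for all large $M$. Since $g$ is smooth, it lies in any given $\mathcal B_{k+2,M}$ once $M$ is large. Hence $dg(z)|_{\tau_s}=0$ for every mark of level $j$. By density and continuity,

$$\partial_1u=\dots=\partial_{j+1}u=0\quad\text{on }N.$$

If $j<r$, this makes $g$ adapted at level $j+1$. By induction, $u$ depends only on $y_{r+2},\dots,y_d$. These are $\ell-1$ variables. The rank bound defining $\mathsf N$ thus holds on $N$, and it extends to $\mathcal X$ by density.

**Step 3: In $\mathcal P(p)$, generically $F\in\mathsf Y$.** We prove this for a dense set of $p\in\mathcal P_0$. Write $H'=(H_{r+1},\dots,H_d)$. There are only finitely many marks in a condition. After applying Lemma B.4(a), we may therefore assume that there is

$$\chi\in C_c^\infty\big(\mathbb T^{\ell-1}\times(0,1),\mathbb R^\ell\big),$$

of rank $\ell$ somewhere, such that $H'(z)\notin\operatorname{supp}\chi$ for all models of $p$ and all base points $z$ of $S_r(p)$. Call such a $p$ *prepared*.

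For each model $a$, let $G_a=\chi\circ H'$, extended by zero. It is smooth and $F_a$-invariant. Moves of level less than $r$ do not change $H'$. For a mark in $S_r(p)$, the function $G_a$ vanishes near the $\mathcal L_r(a)$-leaf through the base point, so moves supported close enough to this leaf do not change $G_a$. Thus, within $\mathcal P(p)$, sufficiently small changes of type (C3) fix $G_a$.

Consequently, restricting a condition of $\mathcal P(p)$ to those models with $G_a$ in a small $C^m$ ball about one of its values, and raising $k$ to at least $m$, gives another condition of $\mathcal P(p)$. So generically the $G_a$ converge in $C^\infty$. Their limit is $F$-invariant and equals $\chi\circ H'$ for the limiting $H$. It has rank $\ell$ somewhere, because $H$ is a $C^1$ diffeomorphism of $N$. Hence $F\in\mathsf Y$.

**Step 4: Borel properties are settled by conditions.** Present each $\mathbf\Pi^0_{n+1}$ set under discussion as $A=\Omega\setminus\bigcup_mA_m$, with $\mathbf\Pi^0_n$ sets $A_m$ that are themselves presented. Define "$p$ *forces* $A$ in $\mathcal P$" recursively:

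- For $A\in\mathbf\Pi^0_1$, it means that $F_a\in A$ for all $a\in U(p)$.
- For $A=\Omega\setminus\bigcup_mA_m$, it means that no $q\le p$ in $\mathcal P$ forces any $A_m$.

Forcing is inherited by stronger conditions. We claim that, generically, $F\in A$ if and only if some term of the sequence forces $A$.

For closed $A$, Lemma B.4(a) shows that the conditions which either force $A$, or keep all their maps a positive distance from $A$, are dense. The claim follows in this case. In the inductive case, the conditions that force $A$ or force some $A_m$ are dense by definition. A decreasing sequence cannot contain conditions of both kinds. So the claim for the $A_m$ gives the claim for $A$.

**Step 5: The adversaries agree up to level $2r$.** Let $\mathcal P$ and $\mathcal Q$ be any two of the sets in Step 1, and let $A\in\mathbf\Pi^0_n$ with $1\le n\le2r$. We claim that, for $p\in\mathcal P$ and $q\in\mathcal Q$,

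$$q\sqsubseteq_np\ \text{ and }\ p\text{ forces }A\text{ in }\mathcal P\quad\Longrightarrow\quad q\text{ forces }A\text{ in }\mathcal Q. \tag{3}$$

For $n=1$, every map $F_b$ with $b\in U(q)$ equals some $F_a$ with $a\in U(p)$, and (3) follows.

Assume (3) for some $n<2r$. Let $q\sqsubseteq_{n+1}p$, and let $p$ force the $\mathbf\Pi^0_{n+1}$ set $A=\Omega\setminus\bigcup_mA_m$. If $q$ does not force $A$, then some $q'\le q$ forces some $A_m$ in $\mathcal Q$. Since $q'\sqsubseteq_{n+1}p$, Lemma B.6 gives $p'\le p$ with $p'\sqsubseteq_nq'$. No mark of level $r$ has been added, so $p'\in\mathcal P$. By the inductive hypothesis with $\mathcal P$ and $\mathcal Q$ interchanged, $p'$ forces $A_m$ in $\mathcal P$. This contradicts the choice of $p$, and proves (3).

**Step 6: Conclusion.** Suppose that a countable union of $\mathbf\Pi^0_{2r+1}$ sets contains $\mathsf N$. By Steps 2 and 4, some $p$ forces one of these sets in $\mathcal P_0$. Write that set as $A=\Omega\setminus\bigcup_mA_m$ with $A_m\in\mathbf\Pi^0_{2r}$. After strengthening $p$, we may assume that it is prepared.

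Then $p$ also forces $A$ in $\mathcal P(p)$. Otherwise some $q\le p$ would force some $A_m$ in $\mathcal P(p)$. Since $q\sqsubseteq_{2r}q$, (3) would show that $q$ forces $A_m$ in $\mathcal P_0$, which is impossible.

By Steps 3 and 4, a generic sequence in $\mathcal P(p)$ starting at $p$ has its limit in $A\cap\mathsf Y$. □

### B.3 Continuous and Hölder observables

Let $\mathfrak K$ be the space of nonempty compact subsets of $\{0,1\}^{\mathbb N}$, with the Hausdorff metric.

**Theorem B.7.** *There is a continuous map $C\mapsto F_C$ from $\mathfrak K$ to $\Omega$ with the following properties.*

*(a) If $C$ is countable, every continuous eigenfunction of $\mathcal K_{F_C}$ is constant.*

*(b) If $C$ is uncountable, $F_C$ has a continuous conservation law.*

*(c) If $C$ has nonempty interior, $F_C$ has a smooth conservation law.*

*Proof.* Enumerate the finite binary words. Let $I_m\subset(0,1)$ be the open dyadic interval of the $m$th word, and put $N_m=\mathbb T^{d-1}\times I_m$.

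**Step 1: Blocks.** Fix a small $\eta>0$. We construct a number $\alpha$ and smooth volume-preserving diffeomorphisms $F_m$ such that:

- $F_m=R_\alpha$ outside $N_m$, and $\|F_m-R_\alpha\|_{C^m}\le\eta2^{-m}$;
- $F_m\times F_m$ is topologically transitive on $N_m\times N_m$.

We run the Anosov–Katok scheme [16] for all $m$ with a common rotation number. At each stage $\alpha$ is rational and $F_m=H_m^{-1}R_\alpha H_m$. Here $H_m\in\mathcal G$ is compactly supported in $N_m$, and is the identity for all but finitely many $m$. We keep the norm inequalities strict. Initially $\alpha=0$ and every $H_m$ is the identity.

Each stage treats one index $m$ and four nonempty sets $V_1,\dots,V_4$ from a countable base of $N_m$. Choose $x_i\in H_m(V_i)$ on distinct circles of the action, and choose an irrational $t$. There is $\Phi\in\mathcal G$, compactly supported in $N_m$ and commuting with $R_\alpha$, such that

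$$\Phi(x_1)=x_1,\quad\Phi(x_2)=R_tx_1,\quad\Phi(x_3)=x_3,\quad\Phi(x_4)=R_tx_3 .$$

Indeed, since $d\ge2$, we can move $x_2$ and then $x_4$ along paths that avoid the finite $R_\alpha$-orbits of the other points. Compactly supported divergence-free flows on $N_m/\langle R_\alpha\rangle$ realize the projected motions, and we lift these flows.

Replace $H_m$ by $\Phi H_m$, which leaves $F_m$ unchanged. Then replace $\alpha$ by a very close rational with large denominator. Some multiple $n\alpha$ is now close to $t$ modulo one, so

$$F_m^n(V_1)\cap V_2\ne\emptyset,\qquad F_m^n(V_3)\cap V_4\ne\emptyset .$$

These conditions are open. Choose all later changes of $\alpha$ small enough that they persist in the limit and that each $F_m$ converges in $\mathrm{Diff}^\infty(\mathcal X)$. Treating every tuple in turn completes the construction.

**Step 2: Gluing.** Let $\mathcal J(C)$ index the minimal words whose cylinders miss $C$. The corresponding intervals are disjoint. For each $m$, the condition $m\in\mathcal J(C)$ is clopen in $C$. Let $F_C$ equal $F_m$ on $N_m$ for $m\in\mathcal J(C)$, and $R_\alpha$ elsewhere. In the ambient Euclidean space,

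$$F_C=R_\alpha+\sum_{m\in\mathcal J(C)}(F_m-R_\alpha).$$

The series converges in $C^\infty$, uniformly in $C$. So $F_C$ is smooth and depends continuously on $C$. It is a volume-preserving bijection that is $C^1$-close to an isometry, and hence lies in $\Omega$ for small $\eta$.

**Step 3: Eigenfunctions.** The closed set $\hat C=[0,1]\setminus\bigcup_{m\in\mathcal J(C)}I_m$ consists of the image of $C$ under binary expansion and at most countably many other points.

Let $g$ be a continuous eigenfunction. Its eigenvalue has modulus one, so $g(x)\overline{g(x')}$ is invariant under $F_C\times F_C$. By transitivity, $g$ is constant on each $N_m$ with $m\in\mathcal J(C)$. If $C$ is countable, these blocks are dense. Then $g|_N$ depends only on $y_d$ and takes countably many values. By connectedness it is constant, which proves (a).

If $C$ is uncountable, $\hat C$ supports a non-atomic probability measure. Let $\psi$ be its distribution function. Then $\sin(\pi\psi(y_d))$, extended by zero outside $N$, is continuous and non-constant. It is constant on each block, and $F_C$ preserves $y_d$ off the blocks. This proves (b).

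If $C$ has interior, then $\hat C$ contains an interval. Any smooth bump function of $y_d$ supported there is conserved, which proves (c). □

### B.4 Proofs of the main theorems

Theorem 2.3 and all upper bounds for conservation laws are contained in Theorem B.1.

*Smooth observables.* Suppose a randomized tower of height at most $2r+1$ decides, with probability greater than $1/2$, a set that contains $\mathsf Y$ and misses $\mathsf N$. By Lemma A.1, the complement of that set is $\mathbf\Sigma^0_{2r+2}$. This contradicts Theorem B.3, which also shows that $\mathsf Y\notin\mathbf\Pi^0_{2r+2}$. Theorem 2.2 follows. Taking $\ell=1$ gives the lower bound $2d$, both for conservation laws and for eigenfunctions.

*Continuous observables.* Hurewicz's theorem [19, Theorem 27.5] says that the uncountable sets form a complete analytic, and hence non-Borel, subset of $\mathfrak K$. By Theorem B.7(a,b), neither having a continuous conservation law nor having a non-constant continuous eigenfunction is a Borel property. Lemma A.1 excludes randomized towers of every finite height.

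*Hölder observables.* By Lemma A.1, a tower of height one for either problem would split $\mathfrak K$ into two $G_\delta$ sets according to the answer for $F_C$. By Theorem B.7(a,c), one contains all finite sets and the other contains all sets with interior. Both would be dense, contradicting Baire's theorem.

*Eigenfunctions on the sphere.* Let $g$ be a non-constant eigenfunction in one of the three spaces. Then $|g|^2$ is invariant. If it is non-constant, it is a conservation law. Otherwise, since $S^d$ is simply connected, $g=ce^{iu}$ for a non-constant real $u$ in the same space. The function $u\circ F-u$ is continuous with values in a discrete set, so it is constant. Its integral is zero, so $u$ is a conservation law. The two problems therefore coincide on $S^d$, which completes the proof of Theorem 2.1. □

## References

[1] M. Schmidt and H. Lipson. Distilling free-form natural laws from experimental data. *Science*, 324:81–85, 2009.

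[2] Z. Liu and M. Tegmark. Machine learning conservation laws from trajectories. *Physical Review Letters*, 126:180604, 2021.

[3] J. Adriazola, I. G. Kevrekidis, P. G. Kevrekidis, and W. Zhu. From flow-box invariants to global conservation laws: Machine learning-assisted detection of singularities and near-integrability. arXiv:2610.23760, 2026.

[4] M. J. Colbrook, I. Mezić, and A. Stepanenko. Limits and powers of Koopman learning. arXiv:2407.06312, 2024. Later version titled *Adversarial dynamical systems characterize when data-driven learning succeeds or fails*.

[5] A. C. Hansen. On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *Journal of the American Mathematical Society*, 24:81–124, 2011.

[6] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel. Computing spectra – On the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

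[7] M. J. Colbrook. On the computation of geometric features of spectra of linear operators on Hilbert spaces. *Foundations of Computational Mathematics*, 24:723–804, 2024.

[8] M. J. Colbrook and G. Coote. Sharp computational bounds for spectral types of Schrödinger operators. arXiv:2609.08945, 2026.

[9] C. Sorg. Endpoint Koopman spectral computation: $L^1$ residual bounds, $L^\infty$ instability, and point-spectral SCI calibration families. arXiv:2601.12044, 2026.

[10] V. V. Kozlov. *Symmetries, Topology and Resonances in Hamiltonian Mechanics*. Springer, 1996.

[11] M. Foreman and B. Weiss. Measure preserving diffeomorphisms of the torus are unclassifiable. *Journal of the European Mathematical Society*, 24:2605–2690, 2022.

[12] M. Foreman and A. Gorodetski. Anti-classification results for smooth dynamical systems. arXiv:2206.09322, 2022.

[13] S. Solecki. Polish group topologies. In *Sets and Proofs*, pages 339–364. Cambridge University Press, 1999.

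[14] M. Lupini. Complexity classes of Polishable subgroups. *Journal of the European Mathematical Society*, 2025. doi:10.4171/JEMS/1605.

[15] J. Cresson, A. Daniilidis, and M. Shiota. On the first integral conjecture of René Thom. arXiv:0710.5021, 2007.

[16] D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Transactions of the Moscow Mathematical Society*, 23:1–35, 1970.

[17] J. R. Steel. Forcing with tagged trees. *Annals of Mathematical Logic*, 15:55–74, 1978.

[18] C. J. Ash and J. F. Knight. *Computable Structures and the Hyperarithmetical Hierarchy*. North-Holland, 2000.

[19] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[20] R. E. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Transactions of the American Mathematical Society*, 255:403–414, 1979.
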